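\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noadjust]{cite}

\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{define}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\per}{\mathrm{per}}

\title{A Sharp Demand Margin for Congestion-Free Control of Monotone Traffic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sadraddini and Belta showed that a positive monotone system has a safe, eventually periodic open-loop controller whenever some safe controller tolerates a slightly larger disturbance in every state component. In a traffic network, vehicles arrive only on entry links, and the usual margin is a multiple of the demand. We determine the worst-case margin of this type that is needed for congestion-free control in their fluid traffic model. If the signals can be grouped into $D\ge2$ phases, a factor $D$ suffices, and the round-robin plan achieves it. No smaller factor suffices. For every $K<D$ we construct a network with rational data that can be kept free of congestion at $K$ times its demand, while no eventually periodic plan does so at the demand itself. The same threshold limits every synthesis method: the congestion-free capacity is approximated within a factor $D$ by a formula, and within no smaller factor by any algorithm. These examples contain loops. Without loops and ramp meters, periodic plans approach the capacity, but approximating it within a fixed factor below $D$ is PSPACE-hard.
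\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{onotonicity} makes it possible to synthesize correct controllers for systems that are far too large to discretize. If the dynamics preserve the componentwise order, the specification favors small states, and there is a greatest disturbance, then one trajectory bounds all the others. A finite safe trajectory that ends below its starting point can be repeated forever. Sadraddini and Belta \cite{sb,sbconf} turned this observation into a synthesis method for signal temporal logic (STL). Its output, called a $\phi$-sequence, is an eventually periodic open-loop control sequence. For a road network, this is a fixed-time signal plan.

The method comes with a completeness guarantee \cite[Theorem~4]{sb}. If some policy remains correct when the disturbance adds a further $\epsilon$ to \emph{every} state component at every step, then a $\phi$-sequence exists for the original system. A failed search is therefore read as evidence that any correct policy is fragile.

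For traffic, this margin puts new vehicles on every link. In the case study of \cite{sb}, however, vehicles arrive on only 10 of the 53 links. The customary margin in traffic engineering is the \emph{reserve capacity}, the factor by which the existing demand can be multiplied \cite{wongyang}. One might expect the guarantee to carry over, since a surplus at the entries eventually passes through every link that carries traffic. We show that it does not, and we find the exact factor that is required.

We use the traffic model and the congestion-free specification of \cite[Sec.~VII]{sb}. For networks with $D\ge 2$ signal phases, our contributions are the following.
\begin{itemize}
\item If any policy carries $D$ times the demand, then giving each phase one step in turn carries the demand (Theorem~\ref{thm:rr}).
\item For every $K<D$, some network carries $K$ times its demand, yet has no eventually periodic plan of any length for the demand itself (Theorem~\ref{thm:main}). With two phases, a reserve of $99\%$ does not guarantee a $\phi$-sequence. If disjunctive requirements are added to the specification, no finite factor does (Corollary~\ref{cor:stl}).
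\item For every $K<D$, every sound synthesis procedure fails on some network that carries $K$ times its demand (Theorem~\ref{thm:undec}). Thus, no other type of certificate has a better worst-case guarantee than round robin.
\item In networks without loops and ramp meters, every factor above one guarantees a periodic plan (Proposition~\ref{prop:acyclic}). Even there, approximating the capacity within a fixed factor below $D$ is PSPACE-hard (Corollary~\ref{cor:acyclic}).
\end{itemize}
These are worst-case results. The networks we construct are large, and their parameters are tuned.

Sec.~\ref{sec:prelim} recalls the model, and Sec.~\ref{sec:problem} poses the problems. The positive results are in Sec.~\ref{sec:sufficient}. The lower bound is built from constraints on symbolic sequences (Sec.~\ref{sec:discounted}) and their encoding in a network (Sec.~\ref{sec:encoding}). Its consequences are drawn in Sec.~\ref{sec:necessity}.

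\subsection*{Related Work}
The closest results are the necessity theorems of \cite{sb,sbconf}. Our examples do not contradict them. They show that the margin in every component cannot be traded for a margin in the demand. The trajectory certificates of \cite{sbconf} were extended to further classes of monotone systems in \cite{saoud}, and another trajectory-based approach appears in \cite{galarza}.

When queues have unlimited storage, only average service rates matter, and fixed-time plans support the interior of the set of stabilizable demands \cite{varaiya}. Under such a plan the queues converge to a periodic orbit, in finite time if vehicles do not follow loops \cite{mpv}. Proposition~\ref{prop:acyclic} rests on a similar use of queues that empty. Reserve capacity with finite storage has been optimized over signal timings by mixed-integer programming \cite{wwl}. We are not aware of an earlier bound on the loss caused by periodicity itself under such constraints.

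Hardness results are known for optimal control of multiclass queueing networks \cite{pt}, and stability under a given priority policy is undecidable \cite{gk}. These models have discrete jobs and several classes. Ours has one fluid commodity, fixed turning ratios and order-preserving dynamics, and the hardness persists across a gap in the demand that matches an upper bound.

In Sec.~\ref{sec:discounted}, we store a tiling of the plane in a sequence by means of two $p$-adic valuations, and we mark its hierarchy with last nonzero digits. This representation is taken from Greenfeld and Tao \cite{gt} and goes back to Aanderaa and Lewis \cite{al}. The work needed here is to enforce it with finitely many discounted-sum inequalities. Other decision problems for discounted sums are studied in \cite{bho}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
We write $\preceq$ for the componentwise order, $1_n$ for the vector of ones, and $L(x):=\{y: 0\preceq y\preceq x\}$. A \emph{lower-set} contains $L(x)$ together with each of its points $x$. The bracket $[\,\cdot\,]$ around a statement equals $1$ if the statement is true and $0$ otherwise. We set $0^0=1$. Intervals of time consist of integers.

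\subsection{Traffic Networks}
We recall the model of \cite[Sec.~VII]{sb}, which builds on \cite{coogan}. There are $n$ links. Link $l$ holds $x_{l,t}$ vehicles at time $t$, and has storage capacity $c_l>0$ and maximum outflow $\bar q_l>0$. A fraction $\beta_{l:l'}$ of its outflow turns into $l'$, and the fraction $1-\sum_{l'}\beta_{l:l'}\ge0$ leaves the network. If $\beta_{l:l'}>0$, a share $\alpha_{l:l'}\in(0,1]$ of the free space of $l'$ is available to $l$. We assume that all vehicles eventually leave, i.e., the matrix $\beta$ has spectral radius below one. A \emph{loop} is a directed cycle of positive turning ratios.

The \emph{congestion-free set} $\Pi$ consists of the $x\in L(c)$ with
\begin{equation}
\label{eq:pi}
x_{l'}+\frac{\beta_{l:l'}}{\alpha_{l:l'}}\min\{x_l,\bar q_l\}\le c_{l'}
\quad\text{whenever }\beta_{l:l'}>0 .
\end{equation}
It is a compact lower-set. The specification is $\mathbf G_{[0,\infty]}(x\in\Pi)$, so only the dynamics inside $\Pi$ matter. They are
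\begin{equation}
\label{eq:dyn}
\begin{aligned}
z_{l,t}&=\min\{x_{l,t},\,u_{l,t}\bar q_l\},\\
x_{t+1}&=x_t-z_t+\beta^Tz_t+w_t ,
\end{aligned}
\end{equation}
where $z_t$ is the outflow and $w_t$ is the vector of exogenous arrivals. A \emph{signalized} link has $u_{l,t}\in\{0,1\}$ (red or green). A \emph{ramp meter} has $u_{l,t}\in[0,1]$, and an \emph{uncontrolled} link has $u_{l,t}=1$. The right-hand side of \eqref{eq:dyn} is continuous, and it is non-decreasing in $x_t$ and $w_t$.

Certain pairs of signalized links \emph{conflict} and may not be green together.

\begin{define}
A network is \emph{$D$-phase} if its signalized links can be divided into $D$ groups, none of which contains a conflicting pair.
\end{define}

The case study of \cite{sb} is two-phase. We regard a nominal demand $w^*\in\mathbb R^n_+\setminus\{0\}$ as part of the network. A network is \emph{rational} if all its parameters are rational.

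\section{Problem Statement and Approach}
\label{sec:problem}

A multiplier $\lambda\ge0$ is \emph{feasible} if some initial state and some history-dependent feedback policy keep the state in $\Pi$ for all arrivals $w_t\in L(\lambda w^*)$. A \emph{plan} is an eventually periodic open-loop control sequence. The multiplier is \emph{periodically feasible} if the policy can be taken to be a plan. The suprema of the two sets of multipliers are denoted by $\lambda^*$ and $\lambda^{\per}$. We call $\lambda^*$ the \emph{congestion-free capacity}.

\begin{problem}[Margin for Periodic Plans]
\label{prob:periodic}
Find the supremum of $\lambda^*/\lambda^{\per}$ over all $D$-phase networks.
\end{problem}

\begin{problem}[Margin for Arbitrary Algorithms]
\label{prob:alg}
Find the smallest factor within which an algorithm can approximate $\lambda^*$ on all rational $D$-phase networks.
\end{problem}

We prove that the answer to both problems is $D$. It is convenient to remove initial conditions from the discussion. A \emph{safe run at $\lambda$} is a sequence $(x_t,u_t)_{t\in\mathbb Z}$ with admissible controls that satisfies \eqref{eq:dyn} with $w_t=\lambda w^*$ and has $x_t\in\Pi$ for all $t\in\mathbb Z$.

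\begin{lemma}
\label{lem:runs}
A multiplier $\lambda$ is feasible if and only if there is a safe run at $\lambda$. It is feasible with a plan of period $T$ if and only if there is a safe run at $\lambda$ with $T$-periodic controls. Both properties pass to smaller multipliers.
\end{lemma}
\begin{IEEEproof}
Apply a correct policy with $w_t=\lambda w^*$. By compactness, the time shifts of the resulting trajectory have a pointwise convergent subsequence, and its limit is a safe run. For a plan of period $T$, use only shifts by multiples of $T$.

Conversely, apply the controls $u_0u_1\cdots$ of a safe run to the empty network. For any arrivals in $L(\lambda w^*)$, monotonicity keeps the state below that of the run, and hence in $\Pi$.
\end{IEEEproof}

The idea behind the lower bound is that a lower demand need not lower the flow at every step. When a platoon discharges through a bottleneck, the outflow equals $\bar q_l$ regardless of the size of the platoon. A lower demand only makes the discharge end sooner. Suppose that platoons are tied to a clock of period $M$ and are fed into a ring whose length is a multiple of $M$. Vehicles in different time slots modulo $M$ never mix. Some slots then carry an exact discounted sum of past control decisions, while the entire reduction in demand passes through the other slots. Storage constraints can test these sums.

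Two tasks remain. We must find inequalities on discounted sums that have solutions, but no periodic ones. We must also force every safe controller to follow a clock, although it may enjoy a reserve factor close to $D$.

\section{Sufficient Margins}
\label{sec:sufficient}

Let $f:=(I-\beta^T)^{-1}w^*$ be the vector of nominal mean flows. Summing \eqref{eq:dyn} shows that a bounded trajectory with arrivals $\lambda w^*$ satisfies
\begin{equation}
\label{eq:mean}
\sum_{t\le t'<t+W}z_{t'}=W\lambda f+O(1),
\end{equation}
uniformly in $t$ and $W$. Let $\mathcal Z\subseteq\Pi$ be the polytope of all $z\succeq0$ such that $z_l\le\min\{\bar q_l,c_l\}$ for all $l$, and $z_{l'}+(\beta_{l:l'}/\alpha_{l:l'})z_l\le c_{l'}$ whenever $\beta_{l:l'}>0$. Define
\[
\Lambda:=\max\{\lambda:\lambda f\in\mathcal Z\}.
\]
This positive number is a minimum of finitely many explicit ratios.

\begin{theorem}
\label{thm:rr}
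Every $D$-phase network satisfies
\[
\Lambda/D\le\lambda^{\per}\le\lambda^*\le\Lambda .
\]
The multiplier $\Lambda/D$ is feasible with the round-robin plan, in which group $i$ is green at the times $t\equiv i\pmod D$ and all ramp meters are open.
\end{theorem}
\begin{IEEEproof}
In a safe run at $\lambda$ we have $z_{l,t}\le\min\{x_{l,t},\bar q_l\}$, so $z_t\in\mathcal Z$. Since $\mathcal Z$ is closed and convex, \eqref{eq:mean} gives $\lambda f\in\mathcal Z$. Hence $\lambda^*\le\Lambda$.

Now apply round robin to the empty network with arrivals $(\Lambda/D)w^*$. Let $a_t:=\beta^Tz_t+w_t$ be the inflow, with $a_t=z_t=0$ for $t<0$. We claim that the inflow over any $D$ consecutive steps is at most $\Lambda f$.

Suppose this holds for all windows that end before $t$. Every link is open at least once in $D$ steps, and $\Lambda f\preceq\bar q$. Thus, up to time $t$, each link $l$ holds at most $\Lambda f_l$ vehicles and releases all of them whenever it is open. Its outflow during $(t-D,t]$ is then its inflow during some $D$ consecutive steps that end before $t$, which is at most $\Lambda f_l$. The inflow during $(t-D,t]$ is therefore at most $\beta^T\Lambda f+\Lambda w^*=\Lambda f$. This proves the claim, and with it $x_t\preceq\Lambda f\in\Pi$ for all $t$. Smaller arrivals are covered by monotonicity.
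\end{IEEEproof}

\begin{proposition}
\label{prop:acyclic}
If a network has no loops and no ramp meters, then $\lambda^{\per}=\lambda^*$.
\end{proposition}
\begin{IEEEproof}
Let $\lambda<\lambda'$ with $\lambda'$ feasible. Apply the controls of a safe run at $\lambda'$ to the empty network, once with arrivals $\lambda w^*$ and once with $\lambda'w^*$. The trajectories $x\preceq x'$ stay in $\Pi$. Links with $f_l=0$ remain empty.

Let $f_l>0$. Say that $l$ is cleared at $t$ if $u_{l,t}=1$ and $x_{l,t}\le\bar q_l$. At all other times, $l$ has the same outflow in both trajectories. By \eqref{eq:mean}, this can last only a bounded number of consecutive steps. Hence $x_{l,t}$ is a sum of boundedly many inflows minus a bounded integer multiple of $\bar q_l$. By induction along a topological order, the state and the outflow of every link take finitely many values. Some state therefore occurs twice, and repeating the controls between the two occurrences gives a safe plan for $\lambda$.
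\end{IEEEproof}

\section{Discounted Constraints}
\label{sec:discounted}

\begin{define}
A \emph{discounted system} over a finite alphabet $\Sigma$ is a finite list of inequalities of the form
\begin{equation}
\label{eq:disc}
V(k):=\sum_{i=1}^{I}\sum_{j\ge0}\rho_i^{\,j}\,g_i(\sigma_{k-d_i-p_ij})\le b,
\end{equation}
where $g_i:\Sigma\to\mathbb Q$, $\rho_i\in[0,1)\cap\mathbb Q$, $b\in\mathbb Q$, and $d_i\ge0$, $p_i\ge1$ are integers. A \emph{solution} is a sequence $\sigma\in\Sigma^{\mathbb Z}$ that satisfies every inequality for all $k\in\mathbb Z$.
\end{define}

A conditional constraint ``if $\sigma_k\in\Sigma'$ then $V(k)\le b$'' also has this form. It is equivalent to $V(k)+B[\sigma_k\in\Sigma']\le b+B$ for large $B$.

A \emph{tile set} is a finite set of unit squares with colored sides. It \emph{tiles the plane} if translated copies can be placed on $\mathbb Z^2$ so that adjacent sides have equal colors. By compactness, this holds if and only if it tiles every finite square. The goal of this section is the following result.

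\begin{theorem}
\label{thm:symbolic}
From a tile set one can compute a discounted system that has a solution if and only if the tile set tiles the plane, and that never has a periodic solution.
\end{theorem}

Let the colors lie in $\{1,\dots,\Gamma\}$, where $\Gamma\ge10$, and fix $\rho:=1/(2\Gamma+1)$. For integers $\gamma_j$ with $|\gamma_j|\le\Gamma$ we have
\begin{equation}
\label{eq:tail}
\Big|\sum_{j>J}\gamma_j\rho^j\Big|\le\rho^J/2 .
\end{equation}
In particular, if the first nonzero coefficient of such a series is $\gamma_J$, then the series has the sign of $\gamma_J$ and magnitude at least $\rho^J/2$.

\subsection{Forcing a Hierarchy}
Let $N\in\{7,11\}$ and let $\mathbb F_N$ be the field with $N$ elements. For a rational $\xi\ne0$, let $\nu_N(\xi)$ be the exponent of $N$ in $\xi$. Let $\delta_N(\xi)\in\mathbb F_N^*$ be the residue of $\xi N^{-\nu_N(\xi)}$. The map $\delta_N$ is multiplicative. Adding to $\xi$ a number of higher valuation changes neither $\nu_N(\xi)$ nor $\delta_N(\xi)$.

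We constrain a sequence $e\in(\mathbb F_N^*)^{\mathbb Z}$ as follows. Divisions by $p$ and $p'$ are performed in $\mathbb F_N$. Take $d\in\{1,\dots,N-1\}$ and distinct $p,p'\in\{1,\dots,N-1\}\setminus\{d\}$. Then $d/p-1$ and $d/p'-1$ are distinct and nonzero. Take a bijection $h:\mathbb F_N^*\to\{1,\dots,N-1\}$ with $h(d/p-1)>h(d/p'-1)$. For every such choice of $(d,p,p',h)$, we require that $e_k=d$ imply
\begin{equation}
\label{eq:skeleton}
\sum_{j\ge1}\rho^j\Big(h\big(e_{k-pj}/p\big)-h\big(e_{k-p'j}/p'\big)\Big)\ge0 .
\end{equation}
The sums with $d=e_k$ are said to be \emph{active} at $k$.

\begin{lemma}
\label{lem:skeleton}
The constraints \eqref{eq:skeleton} have the following properties.
\begin{itemize}
\item[i)] The sequence $e_t=\delta_N(t+\frac12)$ is a solution. Its active sums at $k$ are at least $\rho^{N^a}/2$, where $a=\nu_N(k+\frac12)$.
\item[ii)] For every solution and every $a\ge0$ there is $t_a\in\mathbb Z$ with
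\begin{equation}
\label{eq:levels}
e_t=\delta_N(t-t_a)\quad\text{for all }t\not\equiv t_a \pmod{N^a}.
\end{equation}
The active sums at any $k\equiv t_a\pmod{N^a}$ are at most $\rho^{N^a-1}/2$.
\item[iii)] No solution is periodic.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
i) For $1\le j<N^a$ we have $\nu_N(pj)<a$, so $e_{k-pj}/p=-\delta_N(j)$. This does not depend on $p$, so the $j$-th coefficient vanishes. For $j=N^a$ we have $e_{k-pj}=d-p$ and $e_{k-p'j}=d-p'$, so the coefficient is positive. Now use \eqref{eq:tail}.

ii) For $a=0$, \eqref{eq:levels} is vacuous. Assume it for $a$, and put $Q:=N^a$ and $e'_i:=e_{t_a+iQ}$. Let $k=t_a+iQ$. For $1\le j<Q$, \eqref{eq:levels} gives $e_{k-pj}/p=-\delta_N(j)$. So all coefficients with $j<Q$ vanish, and \eqref{eq:tail} yields the stated upper bound. It remains to construct $t_{a+1}$.

The coefficient at $j=Q$ must be non-negative in every active sum. Write $d:=e'_i$ and $v_p:=e'_{i-p}/p$. Then $h(v_p)\ge h(v_{p'})$ for every bijection $h$ that ranks $d/p-1$ above $d/p'-1$. This is possible only if
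\[
v_p=v_{p'}\quad\text{or}\quad(v_p,v_{p'})=(d/p-1,\;d/p'-1).
\]
If the $v_p$ with $p\ne d$ are not all equal, then each of them differs from another one. Hence one of two cases occurs:
\begin{itemize}
\item[(a)] $v_p=v$ for all $p\ne d$, where $v\neq0$. We put $\Phi_i(y):=v(i-y)$.
\item[(b)] $v_p=d/p-1$ for all $p\ne d$. We put $\Phi_i(y):=y-i+d$.
\end{itemize}
In both cases $\Phi_i$ is a non-constant affine map on $\mathbb F_N$. It agrees with $e'$ at $i-1,\dots,i-N+1$, with at most one exception. Thus $\Phi_i$ and $\Phi_{i+1}$ agree on at least $N-4\ge2$ residues, and all $\Phi_i$ are the same map $\Phi$.

Let $i_0$ represent the unique zero of $\Phi$. For $i\not\equiv i_0\pmod N$, case (a) is impossible. So $\Phi$ has slope one, and $e'_i=\Phi(i)=i-i_0$ for these $i$. Set $t_{a+1}:=t_a+i_0Q$. We have just proved \eqref{eq:levels} for $a+1$ at the points $t\equiv t_a\pmod Q$. At the other points, $\delta_N(t-t_{a+1})=\delta_N(t-t_a)=e_t$.

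iii) Given $T\ge1$, choose $a$ with $N^a>2T$. Then $e_{t_a+T}=\delta_N(T)$ differs from $e_{t_a+2T}=2\delta_N(T)$.
\end{IEEEproof}

\subsection{Adding Tiles}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:symbolic}]
A symbol is a triple $\sigma_k=(e^{(7)}_k,e^{(11)}_k,\tau_k)$, where $\tau_k$ is a tile. Impose \eqref{eq:skeleton} on the first two components. For each $N$ and $d$, select one of the sums in \eqref{eq:skeleton}, and let $E_N(k)$ be the selected sum that is active at $k$. Define
\begin{align*}
U_7(k)&:=\sum_{j\ge1}\rho^{12j}\big(\mathrm{east}(\tau_{k-j})-\mathrm{west}(\tau_{k-7j})\big),\\
U_{11}(k)&:=\sum_{j\ge1}\rho^{12j}\big(\mathrm{north}(\tau_{k-j})-\mathrm{south}(\tau_{k-11j})\big).
\end{align*}
We require
\begin{equation}
\label{eq:tiles}
|U_N(k)|\le E_7(k)+E_{11}(k),\qquad N=7,11 .
\end{equation}
These are finitely many conditional constraints. By Lemma~\ref{lem:skeleton}, no solution is periodic.

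Suppose that $\mathcal T$ is a tiling of the plane. Take $e^{(N)}_t=\delta_N(t+\frac12)$ and
\[
\tau_t=\mathcal T\big(\nu_7(t+\tfrac12),\nu_{11}(t+\tfrac12)\big).
\]
Fix $k$, and let $J$ be the smaller of the two numbers $N^{\nu_N(k+1/2)}$. The right-hand side of \eqref{eq:tiles} is at least $\rho^J/2$. For $1\le i<J$ we have $\tau_{k-i}=\mathcal T(\nu_7(i),\nu_{11}(i))$. Hence the $j$-th coefficient of $U_N(k)$ vanishes when $11j<J$. All remaining terms have exponent $12j>J$, so \eqref{eq:tail} gives \eqref{eq:tiles}.

Conversely, consider any solution and any $a$. By Lemma~\ref{lem:skeleton} and the Chinese remainder theorem, some $k$ has $E_7(k)+E_{11}(k)\le\rho^{7^a-1}$. If the first nonzero coefficient of $U_N(k)$ has index $j$, then $|U_N(k)|\ge\rho^{12j}/2>\rho^{12j+1}$, and so $12j\ge7^a-1$. Therefore the placement $(y,y')\mapsto\tau_{k-7^y11^{y'}}$, $y,y'\ge0$, has matching east and north sides wherever $12\cdot7^y11^{y'}<7^a-1$. As $a$ grows, it tiles arbitrarily large squares.
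\end{IEEEproof}

\section{Encoding in a Traffic Network}
\label{sec:encoding}

\begin{theorem}
\label{thm:encoding}
Fix $D\ge2$ and a rational $K\in(1,D)$. From a discounted system one can compute a rational $D$-phase network, with $D+2$ signalized links and no ramp meters, such that:
\begin{itemize}
\item[i)] If the system has a solution, then $K$ is feasible. If it has a periodic solution, then $K$ is periodically feasible.
\item[ii)] If $1$ is feasible, then the system has a solution. If $1$ is feasible with a plan of period $T$, then the system has a $T$-periodic solution.
\end{itemize}
If all $\rho_i$ are zero, the network has no loops. The computation takes polynomial time when the $d_i$ and $p_i$ are written in unary.
\end{theorem}

We first describe a small core and its intended behavior at multiplier $K$. We then attach uncontrolled links that test the outflows of the core. Finally, we choose tests that constrain every safe run at multiplier $1$.

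\subsection{The Core and Its Reference Runs}
Let $\Sigma=\{1,\dots,m\}$. Adding constants to the $g_i$ and adjusting $b$, we may assume $g_i\ge0$ and $b\ge0$ in \eqref{eq:disc}. Choose an integer $H\ge3$ with $K/D\le1-2/H$, which is possible because $K<D$. Set
\begin{gather*}
r:=2DH,\quad \Delta:=2D(r+2),\quad P:=D(m+1)\Delta,\\
\pi_s:=P+s\Delta\ \ (s\in\Sigma),\qquad R:=P+(m+1)\Delta,\\
G:=2DP,\qquad M:=HG .
\end{gather*}
Note that $r<\Delta<P<R<2P$, $G\geq 4P$ and $M\ge3G$. The time $kM+d$ with $0\le d<M$ is said to lie in \emph{frame} $k$ at \emph{offset} $d$.

There are $D+2$ signalized \emph{entry links} $A_1,\dots,A_D,C,S$. They have no upstream links and have $w^*_l=1$. All other links will be uncontrolled, with $w_l^*=0$. The links $A_1,\dots,A_D$ conflict pairwise, and there are no other conflicts. We set $c_l=\bar q_l=DM$ for $l=A_i$ and $l=C$, and $c_S=\bar q_S=G$.

In a safe run at $\lambda$, a green light thus releases the whole queue of an entry link. This \emph{platoon} has size $\lambda$ times the number of steps since the previous green.

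Each entry link $l$ sends half of its outflow to its own \emph{bottleneck}, an uncontrolled link with maximum outflow $\theta_l/2$. Here
\[
\theta_{A_i}:=D,\qquad\theta_C:=G/2,\qquad\theta_S:=P/(r+2)
\]
are integers. Let $v^l_t$ be twice the content of the bottleneck at time $t+1$, and define the \emph{flag} $\chi^l_t$ as its outflow at time $t+1$ divided by $\theta_l/2$. Then
\[
v^l_t=\max\{v^l_{t-1}-\theta_l,0\}+z_{l,t},\qquad
\chi^l_t=\min\{1,v^l_t/\theta_l\}.
\]
We say that the flag is \emph{raised} when it equals $1$. For every integer $i\ge1$,
\begin{equation}
\label{eq:raise}
z_{l,t}\ge i\theta_l\ \Rightarrow\ \chi^l_t=\dots=\chi^l_{t+i-1}=1 .
\end{equation}

For any $\sigma\in\Sigma^{\mathbb Z}$, the \emph{reference run} of the core has multiplier $K$ and the following green lights in frame $k$:
\begin{itemize}
\item $A_i$ at offset $i$ for $i<D$, and $A_D$ at all other offsets;
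\item $C$ at offset $0$;
\item $S$ at offset $\pi_{\sigma_k}$ and at all offsets in $[R,M)$.
\end{itemize}
The bottlenecks carry no backlog from one frame to the next, i.e., $v^l\le\theta_l$ at offset $M-1$.

\begin{lemma}
\label{lem:reference}
Reference runs are well defined and respect the storage capacities of the entry links. Moreover:
\begin{itemize}
\item[i)] $\chi^{A_i}$ is raised only at offsets in $[1,M-G)$;
\item[ii)] $\chi^C$ is raised only at offsets in $[0,r]$;
\item[iii)] $z_S\le P-1$ at all offsets greater than $\pi_m$;
\item[iv)] $\chi^S_{kM+\pi_s+i}\le[\sigma_k=s]$ for all $k$, all $s$ and $0\le i\le r$;
\item[v)] there is $\kappa<1$, independent of $\sigma$, such that every flag is either raised or at most $\kappa$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We follow each bottleneck through a frame that starts without backlog, and we see that the frame also ends without backlog.

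For $i<D$, the platoon of $A_i$ has size $KM<DM$. It passes its bottleneck within $M-2G$ steps, because $KM/D\le M-2G$. Link $A_D$ releases $KD$ at offset $D$, and $K<D$ at its other greens. While its flag is raised, $v^{A_D}$ falls by $D-K\ge2D/H$ per step. So this flag is raised only within $[D,D+DH/2]$. This gives i).

The platoon of $C$ has size $KM<r\theta_C$, which gives ii).

Link $S$ releases $K(\pi_{\sigma_k}+1)<2DP=\Delta\theta_S$ at offset $\pi_{\sigma_k}$, and $2DP=c_S$. Among the offsets below $R$, the flag $\chi^S$ therefore vanishes outside $[\pi_{\sigma_k},\pi_{\sigma_k}+\Delta)$. Since $r<\Delta$, this gives iv). At offset $R$ the link releases at most $Km\Delta\le P-1$, and afterwards $K$ per step. This gives iii). As $\theta_S\ge K+1$, the backlog has disappeared by offset $R+P<M-1$.

Finally, every $v^l_t$ is a multiple of $1/K_0$, where $K_0$ is the denominator of $K$. So v) holds with $\kappa=1-1/(K_0\max_l\theta_l)$.
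\end{IEEEproof}

\subsection{Tests}
A \emph{signal} is $z_C$, $z_S$ or a flag. A \emph{filter} $Y_t$ is a finite sum of terms
\begin{equation}
\label{eq:term}
a\sum_{j\ge0}\varrho^{\,j}y_{t+d-jQ},
\end{equation}
where $y$ is a signal, $a\ge0$ and $\varrho\in[0,1)$ are rational, $d\in\mathbb Z$, and $Q\ge2$ is an integer. A \emph{test} is a triple $(\chi,Y,b)$ of a flag, a filter and a rational $b\ge0$. A reference run \emph{passes} the test if $Y_t\le b$ whenever $\chi_t=1$.

\begin{lemma}
\label{lem:tests}
Given finitely many tests, the core can be completed to a rational network by adding uncontrolled links, so that:
\begin{itemize}
\item[i)] every reference run that passes all tests extends to a safe run at $K$;
\item[ii)] in every safe run, each test satisfies, for all $t$,
\begin{align}
\chi_t=1&\ \Rightarrow\ Y_t<b+1,\label{eq:coarse}\\
\chi_t=\chi_{t+1}=1&\ \Rightarrow\ \min\{Y_t,Y_{t+1}\}\le b.\label{eq:exact}
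\end{align}
\end{itemize}
Loops are needed only for terms with $\varrho>0$.
\end{lemma}
\begin{IEEEproof}
Fix a test. Choose a rational $B>0$ such that $(1-\kappa)B$ bounds $Y$ on all reference runs. Put $Z_t:=Y_t+B\chi_t$ and $b':=b+B$. Then $Z$ is a filter. By Lemma~\ref{lem:reference}.v, a reference run that passes the test has $Z_t\le b'$ at all times.

A \emph{wire} is an uncontrolled link with $\bar q_l=c_l$. In a safe run, its content and its outflow both equal its inflow in the previous step. For each term \eqref{eq:term} of $Z$ with $a>0$, attach a path of wires to the core link whose outflow gives $y$. The turning ratios along the path are $1$.

If $\varrho=0$, the path feeds a wire called the \emph{collector} of the test. If $\varrho>0$, it feeds the first of $Q$ further wires in series. The last of these returns a fraction $\varrho$ of its outflow to the first and sends the rest to the collector. If $y'$ is the outflow of the path, the outflow $o$ of this last wire obeys $o_t=y'_{t-Q}+\varrho o_{t-Q}$. The only bounded solution on $\mathbb Z$ is $o_t=\sum_{j\ge0}\varrho^jy'_{t-Q-jQ}$.

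We are free to choose the length of each path and the turning ratio into its first wire. Choose them so that the collector holds $\gamma Z_{t-t_0}$ vehicles at time $t$, for a common delay $t_0$ and a common rational scale $\gamma>0$. If the scales of all tests are small enough, the turning ratios out of each core link sum to at most one.

The collector feeds a \emph{terminal} wire with turning ratio $1$ and capacity share $\alpha:=1/(b'+1)$. The terminal has capacity $\gamma b'(1+1/\alpha)$, and its outflow leaves the network. For this pair of links, \eqref{eq:pi} holds at all times if and only if
\begin{equation}
\label{eq:terminal}
Z_{t+1}+\alpha Z_t\le(1+\alpha)b'\qquad\text{for all }t.
\end{equation}
Since $Z\geq0$ and $\alpha b'<1$, this implies $Z_t<b'+1$ and $\min\{Z_t,Z_{t+1}\}\le b'$ for all $t$. This proves ii).

It remains to choose the other capacities. Extend the reference runs by treating all wires as unit delays. All link contents are then bounded by a number $X$ that does not depend on $\sigma$. For instance, $X=nDM/(1-\varrho_{\max})$ will do. Give the bottlenecks and the non-terminal wires capacity $(n+1)X$, and set all remaining shares $\alpha_{l:l'}$ to $1/n$. Their constraints then hold in every reference run. The constraints of the terminals follow from \eqref{eq:terminal}, which holds when $Z\le b'$. This proves i).

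To obtain the nodes of the network, identify the head of $l$ with the tail of $l'$ whenever $\beta_{l:l'}>0$, and give $A_1,\dots,A_D$ a common head. All unspecified turning ratios are zero.
\end{IEEEproof}

\subsection{Forcing a Clock}
We impose two families of tests:
\begin{itemize}
\item[(T1)] $(\chi^{A_i},\,z_{C,t+d},\,0)$ for all $i$ and $1\le d\le G$;
\item[(T2)] $(\chi^{C},\,z_{C,t+d},\,0)$ for all $|d|\le2DM$ such that $(-d)\bmod M\notin[0,r]$.
\end{itemize}
Every reference run passes them, by Lemma~\ref{lem:reference}.i and ii.

Consider now a safe run at multiplier $1$. Every green at an entry link releases at least one vehicle. So \eqref{eq:coarse}, applied with $b=0$ to the outflow of an entry link, forces a red light. By the storage capacities, each of $A_i$ and $C$ is green at least once in any $DM$ consecutive steps, and $S$ is green at least once in any $G$ consecutive steps.

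Call $t$ a \emph{tick} if $z_{C,t}\ge G$. By \eqref{eq:raise}, $\chi^C_t=\chi^C_{t+1}=1$ at a tick.

\begin{lemma}
\label{lem:clock}
In a safe run at $1$, every interval $(t,t+2DM)$ contains a tick, and all ticks are congruent modulo $M$.
\end{lemma}
\begin{IEEEproof}
During the $D-1$ steps before $t$, at most $D-1$ of the links $A_i$ are green. One of them is therefore red throughout. Its first green $t_1\ge t$ has $t_1<t+DM$ and releases at least $D$ vehicles, which raises its flag. By (T1), $C$ is red at $t_1+1,\dots,t_1+G$. The first green of $C$ after $t_1$ is thus a tick, and it occurs by time $t_1+DM$.

Let $t$ and $t'$ be consecutive ticks, so that $|t-t'|<2DM$. Applying (T2) at $t$ and at $t'$ shows that both $(t-t')\bmod M$ and $(t'-t)\bmod M$ lie in $[0,r]$. Since $2r<M$, we get $t\equiv t'\pmod M$.
\end{IEEEproof}

From now on, we shift time so that the ticks are multiples of $M$. Not every multiple of $M$ need be a tick. For a filter $Y$ and a bound $b$, we therefore define the \emph{clocked test} $(Y,b)$ as the family of tests
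\[
(\chi^C,\,Y_{t+iM},\,b),\qquad i=0,\dots,2D .
\]
A reference run passes it provided that
\begin{equation}
\label{eq:clockedref}
Y_{kM+i}\le b\quad\text{for all $k$ and }0\le i\le r .
\end{equation}
In a safe run at $1$, each $kM$ is preceded by a tick at most $2D$ frames earlier. So \eqref{eq:coarse} and \eqref{eq:exact} give, for every $k$,
\begin{equation}
\label{eq:clocked}
Y_{kM}<b+1,\qquad\min\{Y_{kM},Y_{kM+1}\}\le b .
\end{equation}

\subsection{Forcing Symbols}
We add the following clocked tests:
\begin{itemize}
\item[(T3)] $(z_{S,t+d},\,0)$ for all $d\in[0,R-r)$ outside $\bigcup_s[\pi_s-r,\pi_s]$;
\item[(T4)] $(z_{S,t+d},\,P-1)$ for all $d\in[R-r,G)$.
\end{itemize}
Every reference run satisfies \eqref{eq:clockedref} for them. For (T3), the offsets $d,\dots,d+r$ are below $R$ and avoid all $\pi_s$. For (T4), they lie in $(\pi_m,M)$, and Lemma~\ref{lem:reference}.iii applies.

\begin{lemma}
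\label{lem:symbols}
In a safe run at $1$, the first green of $S$ in frame $k$ has its offset in $[\pi_s-r,\pi_s]$ for exactly one $s$, which we denote by $\hat\sigma_k$. Moreover,
\begin{equation}
\label{eq:decode}
\chi^S_{kM+\pi_s+i}\ge[\hat\sigma_k=s]\quad\text{for all $k$, $s$ and }i=0,1 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $d$ be the offset of this green. Then $d<G$, and at least $d+1$ vehicles are released. If $d\ge R-r$, this exceeds $P$, which contradicts (T4) and \eqref{eq:clocked}. So $d<R-r$, and (T3) puts $d$ in one of the disjoint intervals $[\pi_s-r,\pi_s]$.

In particular $d>P$, so the platoon exceeds $P=(r+2)\theta_S$. By \eqref{eq:raise}, the flag is raised at the offsets $d,\dots,d+r+1$. These include $\pi_s$ and $\pi_s+1$.
\end{IEEEproof}

Lemma~\ref{lem:reference}.iv bounds the flag from above at multiplier $K$, and \eqref{eq:decode} bounds it from below at multiplier $1$. The two bounds coincide. This is what allows exact tests across the gap in demand.

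\begin{IEEEproof}[Proof of Theorem~\ref{thm:encoding}]
For each inequality \eqref{eq:disc}, add the clocked test $(Y,b)$ with
\[
Y_t:=\sum_{i=1}^I\sum_{s\in\Sigma}g_i(s)\sum_{j\ge0}\rho_i^{\,j}\,\chi^S_{t+\pi_s-M(d_i+p_ij)} .
\]
Apply Lemma~\ref{lem:tests} to these tests together with (T1)--(T4).

i) Let $\sigma$ be a solution. By Lemma~\ref{lem:reference}.iv, its reference run has $Y_{kM+i}\le V(k)\le b$ for $0\le i\le r$. It therefore passes all tests and extends to a safe run at $K$. Its controls are periodic if $\sigma$ is. Lemma~\ref{lem:runs} concludes.

ii) Take a safe run at $1$, and evaluate $V$ on the sequence $\hat\sigma$. By \eqref{eq:decode} and \eqref{eq:clocked},
\[
V(k)\le\min\{Y_{kM},Y_{kM+1}\}\le b .
\]
So $\hat\sigma$ is a solution. The symbol $\hat\sigma_k$ depends only on the controls in frame $k$. If the controls are $T$-periodic, then $\hat\sigma_{k+T}=\hat\sigma_k$.

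Loops arise only from terms with $\rho_i>0$. For fixed $D$ and $K$ we have $M=O(m)$. The number of terms, the lengths of the paths and rings, and the bit sizes of all parameters are polynomial in the size of the input. None of them depends on knowing a solution.
\end{IEEEproof}

\section{Necessity of the Margin}
\label{sec:necessity}

\subsection{Periodic Plans}
We can now solve Problem~\ref{prob:periodic}.

\begin{theorem}
\label{thm:main}
Let $D\ge2$ and $1<K<D$. There is a rational $D$-phase network, with $D+2$ signalized links and no ramp meters, in which $K$ is feasible and $1$ is not periodically feasible. Consequently, the supremum of $\lambda^*/\lambda^{\per}$ over $D$-phase networks equals $D$.
\end{theorem}
\begin{IEEEproof}
Increasing $K$, we may assume that it is rational. Apply Theorem~\ref{thm:symbolic} to a single tile whose sides all have the same color. The resulting system has a solution but no periodic one. Theorem~\ref{thm:encoding} gives the network. It has $\lambda^*\ge K$ and $\lambda^{\per}\le1$. The matching upper bound is Theorem~\ref{thm:rr}.
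\end{IEEEproof}

At the nominal demand, this network has no $\phi$-sequence of any length. Nor does $\Pi$ contain a nonempty robust control invariant set that is a finite union of boxes $L(x)$. Indeed, some control would map each corner $x$ below a corner, and following the corners would give a plan. The next result shows how the example fits with \cite[Theorem~4]{sb}, and it uses the argument of that theorem.

\begin{corollary}
\label{cor:trickle}
The network of Theorem~\ref{thm:main} can be kept free of congestion under the arrivals $Kw^*$, but not under the arrivals $w^*+\epsilon1_n$ for any $\epsilon>0$.
\end{corollary}
\begin{IEEEproof}
Suppose that a trajectory $x$ with arrivals $w^*+\epsilon1_n$ stays in $\Pi$. By compactness, there are $t_1<t_2$ with $x_{t_2}\preceq x_{t_1}+\epsilon1_n$. Apply the same controls from $x_{t_1}$ with arrivals $w^*$. The new trajectory $x'$ stays below $x$, and $x'_{t_2}\preceq x_{t_2}-\epsilon1_n\preceq x_{t_1}$. Repeating these controls is a safe plan at multiplier $1$, a contradiction.
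\end{IEEEproof}

The specifications of \cite{sb} may contain disjunctions. For this larger class, there is no analogue of Theorem~\ref{thm:rr}.

\begin{corollary}
\label{cor:stl}
For every $K>1$ there are a rational network without conflicts and a positive Boolean combination $\psi$ of predicates $(x_l\le0)$ with the following property. The specification $\mathbf G_{[0,\infty]}\big((x\in\Pi)\wedge\psi\big)$ can be enforced at multiplier $K$, but no plan enforces it at multiplier $1$.
\end{corollary}
\begin{IEEEproof}
Use the construction for Theorem~\ref{thm:main} with an integer $D>K$. Let each $A_i$ send a small fraction of its outflow to one more wire $A'_i$ of large capacity. Remove the conflicts, and set
\[
\psi:=\bigwedge_{i<j}\big((x_{A'_i}\le0)\vee(x_{A'_j}\le0)\big).
\]
The new safe set is a compact lower-set, so Lemma~\ref{lem:runs} still applies. In a safe run at a positive multiplier, $A'_i$ is nonempty at $t+1$ exactly when $A_i$ is green at $t$. Hence $\psi$ admits the same runs as the conflicts did.
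\end{IEEEproof}

\subsection{Arbitrary Synthesis Methods}
By a \emph{sound procedure} we mean an algorithm that takes a rational $D$-phase network and reports success only if the multiplier $1$ is feasible. It need not terminate otherwise. Any search for controllers with mechanically checkable certificates is of this kind. We use Berger's theorem \cite{berger}: no algorithm decides whether a tile set tiles the plane.

\begin{theorem}
\label{thm:undec}
Let $D\ge2$ and $1<K<D$. Every sound procedure fails to report success on some rational $D$-phase network in which $K$ is feasible. Moreover, no algorithm returns, for every rational $D$-phase network, a rational $\hat\lambda$ with $\lambda^*/K\le\hat\lambda\le\lambda^*$.
\end{theorem}
\begin{IEEEproof}
We may assume that $K$ is rational. Suppose that a sound procedure succeeds whenever $K$ is feasible. Given a tile set, build a network from Theorems~\ref{thm:symbolic} and~\ref{thm:encoding}. The procedure succeeds on this network exactly when the tile set tiles the plane. Run it in parallel with a search for a finite square that cannot be tiled. Exactly one of the two succeeds, which contradicts Berger's theorem.

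If $\hat\lambda$ could be computed, then reporting success when $\hat\lambda>1$ would be a sound procedure. For any $K'\in(K,D)$, it would succeed whenever $K'$ is feasible. This contradicts the first statement.
\end{IEEEproof}

By Theorem~\ref{thm:rr}, the number $\hat\lambda=\Lambda/D$ achieves the factor $D$. This solves Problem~\ref{prob:alg}. Without loops, the same threshold appears in terms of complexity. We use the following result of Orlin \cite{orlin}. Given a formula $\Psi(y,y')$ in conjunctive normal form, with $y,y'\in\{0,1\}^J$, it is PSPACE-complete to decide whether some sequence $(y^k)_{k\in\mathbb Z}$ satisfies $\Psi(y^k,y^{k+1})$ for all $k$.

\begin{corollary}
\label{cor:acyclic}
Fix $D\ge2$ and a rational $K\in(1,D)$. Consider rational $D$-phase networks without loops and ramp meters.
\begin{itemize}
\item[i)] It is PSPACE-hard to distinguish those in which $K$ is feasible from those in which $1$ is infeasible.
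\item[ii)] For every $J\ge2$ there is such a network, of size polynomial in $J$, in which $K$ is periodically feasible and every safe plan at multiplier $1$ has period at least $2^J$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
The inequality $\sum_{i=1}^I[\sigma_{k-d_i}=s_i]\le I-1$ forbids one finite pattern, and it has the form \eqref{eq:disc} with all $\rho_i=0$. By Theorem~\ref{thm:encoding}, it suffices to give polynomially many forbidden patterns of polynomial span. In both parts, a symbol includes a position $i_k\in\mathbb Z/J\mathbb Z$ and a bit $b_k$, and we require $i_k=i_{k-1}+1$. The bits then form consecutive words of length $J$.

i) For each clause of $\Psi$, forbid the pattern in two consecutive words that falsifies it.

ii) Add a carry bit $a_k$ to each symbol. Require $a_k=1$ if $i_k=0$, and $a_k=a_{k-1}b_{k-1-J}$ otherwise. Require also $b_k=b_{k-J}+a_k \bmod 2$. Each rule involves at most three symbols. The rules say that each word, read in binary, equals the previous word plus one modulo $2^J$. So solutions exist, and all of them have least period $J2^J$.
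\end{IEEEproof}

\begin{remark}
The reference runs always give green to exactly one of $A_1,\dots,A_D$. The lower bounds therefore remain valid if that intersection may not show red in all directions, as in the case study of \cite{sb}.
\end{remark}

\begin{remark}
The gap in Theorems~\ref{thm:main} and~\ref{thm:undec} concerns the demand only. The proofs use the exact values of the turning ratios and of the terminal capacities, and they use the divisibility of fluid traffic. We do not claim that the examples survive a perturbation of these parameters. Some such sensitivity is unavoidable, because the proof of Corollary~\ref{cor:trickle} applies to every network in which $1$ is not periodically feasible.
\end{remark}

\section{Conclusion and Future Work}
We determined the demand margin under which open-loop periodic synthesis is complete for congestion-free control in the fluid model of \cite{sb}. In the worst case, it equals the number of signal phases. At that margin round robin already succeeds, and below it no sound procedure is complete. An arbitrarily small margin on every link is thus a much stronger assumption than a large margin in the demand.

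It remains open which structural conditions restore completeness for small demand margins in networks with loops. Planar grids with bounded turning ratios are a natural first case. Another is the class of networks in which every link retains a fixed fraction of its vehicles at each step, since this mixes the time slots that our construction keeps apart. We also leave open whether Proposition~\ref{prop:acyclic} holds in the presence of ramp meters.

\end{document}
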